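# Hardness of Approximate Tensor Decomposition for PCFG Parsing

Claude

*Autonomous unpublished manuscript*

## Abstract

Parsing with a PCFG on $m$ nonterminals becomes faster once its rule tensor is approximated by a tensor of rank well below $m^2$. We show that no polynomial-time algorithm can find such an approximation, or decide whether one exists, assuming either the tensor PCA conjecture or the hypergraph planted clique conjecture. Tensors within relative error $2^{-m^{\Omega(1)}}$ of rank $m^{3/2+\epsilon}$ cannot be told apart from tensors for which rank $m^2/\log^2 m$ does essentially no better than rank zero. The same gap holds for the tree distributions of PCFGs. Earlier hardness factors for tensor rank were constants close to one.

## 1 Introduction

Cohen, Satta and Collins (2013) showed that the cost of the inside-outside algorithm can be tied to the rank of the grammar. If the binary rules of a probabilistic context-free grammar (PCFG) with $m$ nonterminals form a tensor of rank $r$, a sentence of length $N$ is parsed in time $\mathcal{O}(rN^3+rmN^2)$. Rank $m^2$ is always available, so the gain depends on finding a nearby tensor of much smaller rank. Their analysis bounds the parsing error once this tensor is given, and leaves the search for it to numerical heuristics. We ask whether any efficient algorithm can carry out the search with a guarantee, even a very loose one.

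Computing the exact rank is NP-hard (Håstad, 1990), and so is finding the best rank-one approximation (Hillar and Lim, 2013). Rank is also hard to approximate within some constant factor (Bläser et al., 2018; Song et al., 2019). Swernofsky (2018) proves this for factors below $1+1/1852$. These results leave room for an algorithm that loses a factor of two in rank, which would be entirely adequate for parsing. The best general algorithm we know of loses much more: it matches the error of rank $r$ up to a factor $1+\epsilon$ by using rank $\mathcal{O}(r^2/\epsilon^2)$ (Song et al., 2019).

More is known about random tensors. Their components can be recovered for ranks up to about $m^{3/2}$ (Ma et al., 2016), and low-degree polynomials fail at this task for larger ranks (Wein, 2023). A parser, however, has no need for the original components, since any short decomposition will do. Zhang and Xia (2018) prove conditional hardness of estimating a low-rank signal in noise. In their instances the signal is a vanishing part of the norm, so the zero tensor is already a nearly optimal approximation.

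In this paper we prove that the rank needed to approximate a real tensor is hard to estimate within a factor $m^{1/2-\epsilon}$. This remains true if the algorithm may also increase the error from $2^{-m^{\Omega(1)}}$ to nearly the whole norm of the tensor. We then prove the same gap for the error in the tree distribution of a PCFG. Both results rest on a standard average-case assumption, which is stronger than P $\ne$ NP. The proof shows that, to an efficient observer, random rank-one terms can be exchanged for Gaussian noise. The new noise hides larger rank-one terms, which are exchanged in turn, until an exponentially small perturbation has grown to dominate the tensor. A separate short argument gives polynomial hardness for exact rank over $\mathbb{F}_2$.

## 2 Preliminaries

This section fixes notation and states the assumptions and tools that we use. We write $[m]=\{1,\dots,m\}$ and $M=m^3$. Logarithms are natural, and asymptotic statements refer to $m\to\infty$.

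### 2.1 Tensors and PCFGs

We identify tensors in $\mathbb{R}^{m\times m\times m}$ with vectors in $\mathbb{R}^M$. The Euclidean norm is $\|\cdot\|_F$, and $\|\cdot\|_1$ is the sum of the absolute values of the entries. The absolute value of a tensor, and the addition of a scalar to a tensor, are taken entrywise.

The **rank** of a tensor is the least number of terms $u\otimes v\otimes w$ that sum to it. Rescaling the slices of a tensor along any mode does not increase its rank. We let

$$\Delta_r^*(T)=\inf\{\|T-C\|_F : \operatorname{rank}(C)\le r\}.$$

A PCFG in Chomsky normal form with nonterminals $[m]$ is a triple $(T,Q,\pi)$. Here $T_{a,b,c}$ is the probability of the rule $a\to b\ c$, $Q_{a,x}$ is the probability of $a\to x$, and $\pi_a$ is the probability of root $a$. The probability $p(\tau)$ of a tree is the product of its parameters.

An **approximation** is any triple $(\hat T,\hat Q,\hat\pi)$ of real arrays of the same dimensions, and its rank is the rank of $\hat T$. It assigns a weight $\hat p(\tau)$, possibly negative, to each tree. With $\mathcal{T}(N)$ the set of trees with $N$ words, we define

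$$\mathrm{err}_N=\frac{\sum_{\tau\in\mathcal{T}(N)}|\hat p(\tau)-p(\tau)|}{\sum_{\tau\in\mathcal{T}(N)}p(\tau)}.$$

The numerator is the quantity studied by Cohen et al. (2013). The all-zero approximation has $\mathrm{err}_N=1$.

### 2.2 Hardness Assumptions

Throughout, $G$ and $G'$ are independent tensors with independent standard Gaussian entries. A **spike** is a tensor $u\otimes v\otimes w$ with $\|u\|_2=\|v\|_2=\|w\|_2=\sqrt m$. We write $X$ for a random spike, whose three vectors are independent and uniform on this sphere. Then $\|X\|_F^2=M$, and $X$ has mean zero and identity covariance.

A **rotation** applies an orthogonal matrix to each of the three modes. Rotations preserve the law of $G$, and a uniformly random rotation turns any fixed spike into $X$.

A **test** is the acceptance probability of a randomized polynomial-time algorithm, viewed as a function of the input. A test **separates** two distributions if it accepts one with probability $1-o(1)$ and the other with probability $o(1)$.

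**Conjecture 1 (Tensor PCA)** *For every $\delta>0$, no test separates $G$ from $G+\sqrt{s}\,X$, where $s=m^{-3/2-\delta}$.*

**Conjecture 2 (Hypergraph planted clique)** *Consider the 3-uniform hypergraph on $n$ vertices in which each triple is present independently with probability $1/2$. For every $\gamma>0$, no test separates it from the same hypergraph with a clique added on $\lceil n^{1/2-\gamma}\rceil$ random vertices.*

The signal in Conjecture 1 has norm $m^{3/4-\delta/2}$. The model is due to Richard and Montanari (2014). Efficient algorithms reach norm about $m^{3/4}$ (Hopkins et al., 2015), and sum-of-squares lower bounds support this threshold (Hopkins et al., 2017). For Conjecture 2 see Zhang and Xia (2018) and Luo and Zhang (2020). Either conjecture is enough for our results.

We describe our reductions as if they could sample and compute with real numbers. Every call they make to a hypothetical algorithm will contain fresh Gaussian noise of standard deviation at least $2^{-m}$. Working with polynomially many bits therefore changes the law of each call by an exponentially small amount, as does cutting off our samplers after polynomially many steps. We ignore these errors.

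### 2.3 Tools

For $f:\mathbb{R}^M\to\mathbb{R}$ let $\|f\|_2^2=\mathbb{E}f(G)^2$. For $0\le\rho\le1$ let

$$U_\rho f(Y)=\mathbb{E}\,f\big(\rho Y+\sqrt{1-\rho^2}\,G'\big).$$

**Fact 1** (O'Donnell, 2014, Chapter 11) *If $\|f\|_2<\infty$, then $f$ is the orthogonal sum of its Hermite components $f^{=j}$, where $f^{=j}$ is a combination of Hermite polynomials of degree $j$. Moreover, $U_\rho f=\sum_j\rho^jf^{=j}$.*

**Fact 2** (Carbery and Wright, 2001) *If $\phi$ is a nonzero polynomial of degree at most $d$, then $\Pr[\,|\phi(G)|\le\alpha\|\phi\|_2\,]=\mathcal{O}(d\,\alpha^{1/d})$ for all $\alpha>0$, with an absolute constant.*

**Fact 3** (Matoušek, 2002, Theorem 6.2.1) *For $k\ge n\ge2$, a list of $k$ real polynomials of degree at most $d$ in $n$ variables takes at most $(50dk/n)^n$ sign patterns in $\{-,0,+\}^k$.*

We also use Bernstein's inequality and Gaussian concentration. The latter says that a 1-Lipschitz function of $G$ has variance at most 1, and falls $y$ or more below its mean with probability at most $e^{-y^2/2}$.

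## 3 A Path from Low Rank to Noise

In this section we construct a family of random tensors $H_t$. One end of the family has almost exactly low rank, and the other end is almost pure noise.

### 3.1 The Construction

Fix $0<\epsilon<1/2$. We set

$$\delta=\epsilon/8,\qquad D=\lceil 20/\delta\rceil,\qquad L=2m^{\epsilon/2},\qquad \xi=2^{-m^{\epsilon/2}}.$$

We use a reference strength $s_*$ and $D$ smaller strengths:

$$s_*=m^{-3/2-\delta},\qquad s_l=s_*\,m^{-\delta}(\log m)^{l-D}\quad(l\in[D]).$$

Let $\kappa_l=\prod_{j\ne l}s_j/(s_j-s_l)$. These are the Lagrange weights that recover the value at 0 of a polynomial of degree less than $D$ from its values at $s_1,\dots,s_D$. Hence

$$\sum_l\kappa_l=1,\qquad \sum_l\kappa_l s_l^{\,j}=0\quad(1\le j\le D-1).\tag{1}$$

In the product defining $\kappa_l$, a factor with $j>l$ is $1+o(1)$, and a factor with $j<l$ is $o(1)$. Thus $\kappa_1=1+o(1)$ and $\kappa_l=o(1)$ for $l\ge2$. In particular, $\sum_l|\kappa_l|\le2$ for large $m$.

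The tensor $H_t$ is defined in Figure 1. As $t$ increases, positive terms are removed, starting from the smallest scale. Negative terms and Gaussian noise take their place.

---

**Inputs:** Dimension $m$, time $t\in[-L,0]$.

**Algorithm:**

(Points) For each $l\in[D]$, draw an independent Poisson process on $[-L,0]$ with rate $|\kappa_l|/s_l$. Call its points *positive* if $\kappa_l>0$ and *negative* otherwise.

(Terms) To each point $t'$ of process $l$, attach the term $\sqrt{s_le^{t'}}\,X$, with a fresh random spike $X$.

(Sum) Let $J_t$ be the sum of the terms of the positive points $t'>t$ and the negative points $t'\le t$.

(Output) Return $H_t=J_t+e^{t/2}G$.

---

Figure 1: The sampler for $H_t$.

### 3.2 The Two Ends of the Path

**Lemma 1** *Let $t\in\{-L,0\}$, and let $Y$ be $H_t$ with its entries rounded to multiples of $2^{-m}$. The following hold with probability $1-o(1)$.*

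*(a) $\|Y\|_F=(1+o(1))\sqrt M$, and all entries of $Y$ lie in $[-\log m,\log m]$.*

*(b) If $t=-L$, some tensor $\hat Y$ of rank at most $m^{3/2+\epsilon}-1$ differs from $Y$ by at most $\xi/m$ in every entry.*

*(c) If $t=0$, every tensor $C$ of rank at most $m^2/\log^2m$ satisfies*

$$\|Y-C\|_F\ge(1-o(1))\sqrt M,\qquad \big\|\,Y+2\log m-|C|\,\big\|_1\ge M/2.$$

**Proof:** (a) Write $J_t=\sum_i\lambda_iX_i$ and $V=\sum_i\lambda_i^2$. The mean of $V$ is $(1-e^{-L})\sum|\kappa_l|$, where the sum ranges over the positive weights if $t=-L$ and over the negative weights if $t=0$. The variance of $V$ is at most $\sum_l|\kappa_l|s_l=o(1)$. So, with probability $1-o(1)$, we have $V=1+o(1)$ if $t=-L$, and $V=o(1)$ if $t=0$.

Now condition on the $\lambda_i$. The inner products $\langle X_i,X_j\rangle$ for $i<j$ are centered and uncorrelated, with variance $M$. Hence $\|J_t\|_F^2$ has mean $MV$ and variance at most $2MV^2$. Since $\|G\|_F=(1+o(1))\sqrt M$, the claim about the norm follows. For $t=0$ we also obtain

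$$\|Y-G\|_F=o(\sqrt M),\qquad\text{and so}\qquad\|Y-G\|_1=o(M).\tag{2}$$

A coordinate of $G$, or of one of the vectors of a random spike, exceeds $\frac13\log m$ in absolute value with probability $e^{-\Omega(\log^2m)}$. We may therefore replace by zero all entries of the $X_i$ that exceed $\log^3m$ in absolute value, since with probability $1-o(1)$ there are none. An entry of $J_t$ is then a sum of independent centered variables. Their total variance is at most 2, and each is bounded by $\sqrt{s_D}\log^3m=o(1/\log m)$. By Bernstein's inequality, the entry exceeds $\frac13\log m$ in absolute value with probability $e^{-\Omega(\log^2m)}$. A union bound over the entries completes (a).

(b) Take $\hat Y=J_{-L}$. Its expected number of terms is at most

$$2L/s_1=4m^{3/2+3\epsilon/4}(\log m)^{D-1}=o(m^{3/2+\epsilon}),$$

so Markov's inequality gives the rank bound. Each entry of $Y-\hat Y$ has absolute value at most $e^{-L/2}\log m+2^{-m}\le\xi/m$.

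(c) Let $r=\lfloor m^2/\log^2m\rfloor$. Given $C$ of rank at most $r$, form $C'$ by clipping its entries to $[-m,m]$ and rounding them down to multiples of $1/m$. By (a), clipping increases neither of the two distances in the statement. Rounding changes them by $o(\sqrt M)$ and $o(M)$, respectively.

The tensor $C'$ is determined by the signs of $C_{a,b,c}-j/m$ for integers $|j|\le m^2$. These are $\mathcal{O}(m^5)$ cubic polynomials in the $3mr$ coordinates of a decomposition of $C$. By Fact 3, there are only $\exp(\mathcal{O}(M/\log m))$ possible tensors $C'$.

Fix any tensor $B$. The function $\|G-B\|_F$ is 1-Lipschitz and has second moment at least $M$, so its mean is at least $\sqrt{M-1}$. The function $\|G-B\|_1/\sqrt M$ is 1-Lipschitz, and its mean is at least $\mathbb{E}\|G\|_1/\sqrt M>0.79\sqrt M$. Either function falls $\sqrt M(\log m)^{-1/3}$ below its mean with probability at most $\exp(-\frac12M(\log m)^{-2/3})$.

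This permits a union bound over all $B=C'$ and all $B=|C'|-2\log m$. Eq. 2 transfers the resulting bounds from $G$ to $Y$. ■

## 4 Indistinguishability of the Two Ends

We now show that no test detects the change from $H_{-L}$ to $H_0$. For a measurable function $f:\mathbb{R}^M\to[0,1]$, define

$$\beta(f)=\tfrac12\,\mathbb{E}\big[f(G)\,(\|G\|_F^2-M)\big],$$

$$\Lambda(f)=\beta(f)-\sum_{l=1}^D\frac{\kappa_l}{s_l}\,\mathbb{E}\big[f(G+\sqrt{s_l}\,X)-f(G)\big].$$

The first term of $\Lambda$ measures the response of $f$ to additional Gaussian noise. The sum measures its response to single spikes, extrapolated to strength zero.

The argument combines three known ideas. Matching the moments of two mixing distributions is standard in minimax lower bounds (see Wu and Yang, 2016). Repeating a small gain in apparent entropy is how pseudorandom generators are stretched (Blum and Micali, 1984). Finally, Nagda and Raghavendra (2025), following Hirahara and Shimizu (2024), showed for planted clique that a slight advantage over low-degree polynomials can be amplified to strong detection. Lemma 3 is a Gaussian statement of that kind.

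### 4.1 The Change along the Path

**Lemma 2** *Let $f$ be a test. Define $f_t(Y)=\mathbb{E}f(J_t+e^{t/2}Y)$ and $\bar f=\frac1L\int_{-L}^0f_t\,dt$. Then $\bar f$ is a test, and*

$$\mathbb{E}f(H_0)-\mathbb{E}f(H_{-L})=L\,\Lambda(\bar f).$$

**Proof:** An algorithm for $\bar f$ draws $t$ uniformly, draws $J_t$, and runs $f$ on $J_t+e^{t/2}Y$.

Let $F(t)=\mathbb{E}f(H_t)$. We fix $m$ and compare $F(t+h)$ with $F(t)$ as $h\downarrow0$. All error terms below are uniform in $t$.

Let $J$ be the sum of the terms that occur in both $J_t$ and $J_{t+h}$. It is independent of the points in $(t,t+h]$. Adding the terms of the positive points of this interval to $J$ gives $J_t$, and adding those of the negative points gives $J_{t+h}$. The interval contains a point of process $l$ with probability $h|\kappa_l|/s_l+\mathcal{O}(h^2)$, and it contains two or more points with probability $\mathcal{O}(h^2)$.

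Put

$$\Phi_l=\mathbb{E}\big[f\big(J+e^{t/2}(G+\sqrt{s_l}X)\big)-f\big(J+e^{t/2}G\big)\big].$$

Changing the scale of $G$ or of the spike by a factor $1+\mathcal{O}(h)$ changes the law of their sum by $\mathcal{O}(h)$ in total variation. Therefore

$$F(t)=\mathbb{E}f(J+e^{t/2}G)+h\sum_{\kappa_l>0}\frac{\kappa_l}{s_l}\Phi_l+\mathcal{O}(h^2),$$

$$F(t+h)=\mathbb{E}f(J+e^{(t+h)/2}G)-h\sum_{\kappa_l<0}\frac{\kappa_l}{s_l}\Phi_l+\mathcal{O}(h^2).$$

The logarithm of the density of $e^{t/2}G$ at a point $y$ has derivative $\frac12(e^{-t}\|y\|_F^2-M)$ in $t$. So the leading term of $F(t+h)$ exceeds that of $F(t)$ by

$$\tfrac h2\,\mathbb{E}\big[f(J+e^{t/2}G)(\|G\|_F^2-M)\big]+\mathcal{O}(h^2).$$

Finally, $J=J_t$ except with probability $\mathcal{O}(h)$. We conclude that

$$F(t+h)-F(t)=h\Lambda(f_t)+\mathcal{O}(h^2).$$

Thus $F$ is Lipschitz, with derivative $\Lambda(f_t)$ almost everywhere. The lemma follows by integration, since $\Lambda$ is linear. ■

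### 4.2 Amplification

The conjectures exclude only tests that almost always succeed, while Lemma 2 calls for an inverse-polynomial bound on $\Lambda$. The next lemma closes this gap. Its detector is given in Figure 2.

---

**Inputs:** Tensor $Y$, test $f$.

**Algorithm:**

(Symmetrize) Modify $f$ so that it first applies a random rotation to its input.

(Check) Reject if $\|Y\|_F^2>2M$.

(Estimate) With $\rho_l=\sqrt{s_l/s_*}$, estimate

$$g(Y)=\beta(f)\,\frac{\|Y\|_F^2-M}{s_*M}-\sum_{l=1}^D\frac{\kappa_l}{s_l}\Big(U_{\rho_l}f(Y)-\mathbb{E}f(G)\Big)$$

by sampling, with error at most $m^{-4}$ and failure probability at most $m^{-9}$.

(Decide) Accept if the estimate exceeds $m^{-3}$ in absolute value.

---

Figure 2: A detector for a single spike of strength $s_*$.

**Lemma 3** *Suppose that a test $f$ has $|\Lambda(f)|\ge m^{-2}$ for all large $m$. Then the algorithm in Figure 2 runs in polynomial time and accepts $G$ with probability $\mathcal{O}(m^{-9})$. It accepts $G+\sqrt{s_*}\,X_0$ with probability $1-o(1)$, uniformly over all spikes $X_0$.*

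**Proof:** Symmetrization does not change $\Lambda(f)$, so we assume that $f$ is invariant under rotations. Both inputs pass the norm check with probability $1-o(1)$. After that check, $g(Y)$ is a combination, with polynomially bounded coefficients, of $D+2$ expectations of variables with variance at most $M$. Polynomially many samples therefore suffice.

We first describe the Hermite components of $f$, each of which is invariant under rotations. Negation is a rotation, so the odd components vanish. Sign changes of single slices force the quadratic form in $f^{=2}$ to be diagonal, and permutations of slices force its diagonal entries to be equal. Hence $f^{=2}$ is a multiple of $\|Y\|_F^2-M$. Since $\|G\|_F^2$ has variance $2M$,

$$f^{=2}(Y)=\beta(f)\,\frac{\|Y\|_F^2-M}{M}.$$

We also note that $\rho_l^2\le m^{-\delta}$ and $s_*\ge m^{-2}$, which gives

$$\frac1{s_*}\sum_l|\kappa_l|\,\rho_l^{2D}\le2m^{2-\delta D}\le2m^{-18}.\tag{3}$$

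*Input $G$.* By Fact 1,

$$g=\frac1{s_*}\Big(f^{=2}-\sum_{j\ge1}\Big(\sum_l\kappa_l\,\rho_l^{2j-2}\Big)f^{=2j}\Big).$$

By Eq. 1, the term $j=1$ cancels $f^{=2}$, and the terms $2\le j\le D$ vanish. Since $\|f\|_2\le1$, Eq. 3 gives $\|g\|_2\le2m^{-18}$. Thus $|g(G)|>m^{-3}/2$ has probability $\mathcal{O}(m^{-30})$, and the algorithm accepts with probability $\mathcal{O}(m^{-9})$.

*Input $G+\sqrt{s_*}X_0$.* Let $\tilde g(Y)=g(Y+\sqrt{s_*}X_0)$ and $f^{(l)}(Y)=f(Y+\sqrt{s_l}X_0)$. Because $\rho_l\sqrt{s_*}=\sqrt{s_l}$,

$$\tilde g(Y)=\beta(f)\,\frac{\|Y+\sqrt{s_*}X_0\|_F^2-M}{s_*M}-\sum_l\frac{\kappa_l}{s_l}\Big(U_{\rho_l}f^{(l)}(Y)-\mathbb{E}f(G)\Big).$$

At $Y=G$, the first term has mean $\beta(f)$. By rotation invariance,

$$\mathbb{E}\,U_{\rho_l}f^{(l)}(G)=\mathbb{E}f(G+\sqrt{s_l}X_0)=\mathbb{E}f(G+\sqrt{s_l}X).$$

It follows that $\mathbb{E}\tilde g(G)=\Lambda(f)$.

Let $\phi$ be the sum of the Hermite components of $\tilde g$ of degree at most $2D+1$. The first term of $\tilde g$ is quadratic, and each $f^{(l)}$ takes values in $[0,1]$. So Fact 1 and Eq. 3 give

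$$\|\tilde g-\phi\|_2\le\sum_l\frac{|\kappa_l|}{s_l}\,\rho_l^{2D+2}\le2m^{-18}.$$

On the other hand, $\|\phi\|_2\ge|\mathbb{E}\phi(G)|=|\Lambda(f)|\ge m^{-2}$. By Fact 2, $|\phi(G)|>2m^{-3}$ with probability $1-\mathcal{O}(m^{-1/(2D+1)})$. By Markov's inequality, $|\tilde g(G)-\phi(G)|\le m^{-4}$ with probability $1-o(1)$. When both events hold and the estimate is accurate, the algorithm accepts. ■

### 4.3 The Reduction

**Theorem 1** *Suppose that some test $f$ satisfies $|\mathbb{E}f(H_0)-\mathbb{E}f(H_{-L})|\ge1/m$ for all large $m$. Then Conjectures 1 and 2 are both false.*

**Proof:** By Lemma 2, $|\Lambda(\bar f)|\ge1/(mL)\ge m^{-2}$. Lemma 3 then gives a detector that refutes Conjecture 1.

For Conjecture 2 we use the standard conversion of bits into Gaussians (Ma and Wu, 2015; Brennan et al., 2018). Let $\mu=1/\log m$. Given a bit, repeatedly draw $y\sim\mathcal{N}(0,1)$ and a coin that shows 1 with probability $\min\{1,\frac12e^{\mu y-\mu^2/2}\}$. Output $y$ as soon as the coin equals the given bit.

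The minimum is attained by its second argument unless $y>(\log2)\log m$. This event has probability $e^{-\Omega(\log^2m)}$ under both $\mathcal{N}(0,1)$ and $\mathcal{N}(\mu,1)$. Up to errors of this size in total variation, the coin is fair, a uniform bit is mapped to $\mathcal{N}(0,1)$, and the bit 1 is mapped to $\mathcal{N}(\mu,1)$.

Take $\gamma=\delta/4$ and $m=\lfloor n/3\rfloor$. Fix three disjoint sets of $m$ vertices, and convert the indicators of the triples with one vertex in each set. Up to total variation $o(1)$, the resulting tensor $Y$ is $G$ if there is no planted clique. Otherwise it is

$$G+\mu\,\mathbf{1}_{S_1}\otimes\mathbf{1}_{S_2}\otimes\mathbf{1}_{S_3},$$

where $S_1,S_2,S_3$ are the intersections of the clique with the three sets. With probability $1-o(1)$, the number $K=|S_1||S_2||S_3|$ is $\Omega(m^{3/2-3\gamma})$, and then $\mu^2K\ge s_*M$.

For every integer $k\le M$ with $\mu^2k\ge s_*M$, run the detector on

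$$\theta Y+\sqrt{1-\theta^2}\,G',\qquad \theta=\sqrt{s_*M/(\mu^2k)}.$$

Accept if some run accepts. Without a clique, this happens with probability $\mathcal{O}(Mm^{-9})+o(1)=o(1)$. With a clique, the input of the run $k=K$ is distributed as $G+\sqrt{s_*}X_0$ for a spike $X_0$. That run accepts with probability $1-o(1)$. ■

## 5 Hardness of Approximate Tensor Parsing

In this section we derive the main results, first for tensors and then for grammars. Inputs have rational entries. An algorithm *distinguishes* two cases if, for all large $m$, it names the correct case with probability at least $2/3$ on every input belonging to one of them.

**Theorem 2** *Assume Conjecture 1 or Conjecture 2, and let $0<\epsilon<1/2$. No randomized polynomial-time algorithm, given a tensor $T\in\mathbb{Q}^{m\times m\times m}$, distinguishes the following cases:*

*(i) $\Delta_r^*(T)\le2^{-m^{\epsilon/2}}\,\|T\|_F$ for $r=m^{3/2+\epsilon}$.*

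*(ii) $\Delta_r^*(T)>(1-\epsilon)\,\|T\|_F$ for $r=m^2/\log^2m$.*

**Proof:** By Lemma 1, with probability $1-o(1)$ the rounding of $H_{-L}$ belongs to case (i), and the rounding of $H_0$ belongs to case (ii). Rounding the input and running the algorithm would give a test with advantage $1/3-o(1)$. This contradicts Theorem 1. ■

Theorem 2 also applies to algorithms that are allowed to lose in rank and in error at the same time.

**Corollary 1** *Under the same hypotheses, no randomized polynomial-time algorithm, given $T$ and $r$, returns with probability at least $2/3$ a decomposition of a tensor $\hat T$ with at most $\max\{r\,m^{1/2-\epsilon},\,r^{4/3-\epsilon}\}$ terms and*

$$\|T-\hat T\|_F\le2^{m^{\epsilon/5}}\Delta_r^*(T)+\tfrac12\|T\|_F.$$

**Proof:** Use Theorem 2 with $\epsilon/2$ in place of $\epsilon$, and run the algorithm with $r=\lfloor m^{3/2+\epsilon/2}\rfloor$. The permitted number of terms is at most $m^{2-\epsilon/2}$. In case (i) the algorithm returns a decomposition of this size with error at most $(1/2+o(1))\|T\|_F$. In case (ii) every decomposition of this size has error above $\frac34\|T\|_F$. Checking the output therefore distinguishes the two cases. ■

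A large error in the rule tensor does not by itself imply a large error in the distribution over trees. The next theorem establishes the gap directly for that distribution.

**Theorem 3** *Assume Conjecture 1 or Conjecture 2. Let $0<\epsilon<1/2$ and $\xi=2^{-m^{\epsilon/2}}$. No randomized polynomial-time algorithm, given a PCFG with $m$ nonterminals, distinguishes the following cases:*

*(i) Some PCFG of rank at most $m^{3/2+\epsilon}$ matches every parameter within a factor $1\pm\xi$. In particular, it has $\mathrm{err}_N\le(1+\xi)^N-1$ for all $N$.*

*(ii) Every approximation of rank at most $m^2/\log^2m$ has $\mathrm{err}_N\ge1-\epsilon$ for all $N\ge\log^3m$.*

**Proof:** We map the tensors $Y$ of Lemma 1 to grammars. By Theorem 1, it is enough to show that the conclusions of that lemma imply case (i) when $t=-L$ and case (ii) when $t=0$.

Let $\ell$ be a rational number with $\log m\le\ell\le\log m+1/m$. Put

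$$Z=1+\frac{Y}{2\ell},\qquad Z_a=\sum_{b,c}Z_{a,b,c}.$$

By Lemma 1(a), the entries of $Z$ lie in $[1/2,3/2]$. (If they do not, the reduction outputs any fixed grammar.) The grammar has a single word $x$ and parameters

$$T_{a,b,c}=\frac{Z_{a,b,c}}{3Z_a},\qquad Q_{a,x}=\frac23,\qquad\pi_a=\frac1m.$$

*The case $t=-L$.* Apply the same formulas to the tensor $\hat Y$ of Lemma 1(b). Adding a constant raises the rank by at most one, and normalization only rescales slices. The entries of $\hat Z$ and $Z$ agree within a factor $1\pm\xi/m$. Hence the rule probabilities agree within a factor $1\pm\xi$.

*The case $t=0$.* Fix an approximation of rank at most $m^2/\log^2m$, and fix an unlabelled binary tree with $N\ge\log^3m$ leaves. It is enough to prove the bound separately for the labellings of each such tree.

On these labellings, $p$ equals $p_N=(1/3)^{N-1}(2/3)^N$ times a probability distribution $P$. Under $P$ the root label is uniform, and a node with label $a$ gives its children the labels $b,c$ with probability $P(b,c\mid a)=Z_{a,b,c}/Z_a$. Similarly, write $|\hat p|=p_N\,z\,\hat P$, with $z\ge0$ and $\hat P$ a probability distribution. Since $|\hat p-p|\ge\big||\hat p|-p\big|$, it suffices to prove

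$$\|P-z\hat P\|_1\ge1-o(1).\tag{4}$$

This is immediate if $z=0$ or $z\ge2$, so we assume $0<z<2$.

The distribution $\hat P$ is also generated top-down. Consider an internal node $i$. Let $\alpha,\alpha',\alpha''$ be the inside vectors of $i$ and its two children, computed on the fixed tree from the absolute values of the approximate parameters. The children of $i$ receive their labels with probability

$$\hat P_i(b,c\mid a)=|\hat T_{a,b,c}|\,\alpha'_b\,\alpha''_c/\alpha_a.$$

We define this to be zero if $\alpha_a=0$, in which case label $a$ never occurs at $i$ under $\hat P$.

Thus $2\ell Z_a\hat P_i(b,c\mid a)=|C_{a,b,c}|$, where $C$ is obtained from $\hat T$ by rescaling slices. Using Lemma 1(c) and $2Z_a\le3m^2$, we get

$$\sum_{a,b,c}\big|P(b,c\mid a)-\hat P_i(b,c\mid a)\big|\ \ge\ \frac{\big\|\,Y+2\ell-|C|\,\big\|_1}{3m^2\ell}\ \ge\ \frac{m}{7\log m}.$$

Let $E_i(a)$ be the set of pairs $(b,c)$ with $P(b,c\mid a)>\hat P_i(b,c\mid a)$, and let

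$$d_i(a)=P(E_i(a)\mid a)-\hat P_i(E_i(a)\mid a).$$

The total mass of $\hat P_i(\cdot\mid a)$ is at most one, so $d_i(a)$ is at least half of its $\ell_1$ distance from $P(\cdot\mid a)$. Therefore

$$\frac1m\sum_ad_i(a)\ge\frac1{14\log m}.\tag{5}$$

Write $a_i$ for the label of node $i$, and $b_i,c_i$ for the labels of its children. Consider the following sum over the $N-1$ internal nodes:

$$S=\sum_i\Big(\mathbf{1}[(b_i,c_i)\in E_i(a_i)]-\hat P_i(E_i(a_i)\mid a_i)\Big).$$

We expand the nodes in a fixed top-down order. Under $\hat P$, the sum $S$ consists of bounded martingale differences. Under $P$, the same is true of $S-\sum_id_i(a_i)$.

Under $P$, moreover, a newly generated child takes each label with conditional probability at least $1/(3m)$. By Eq. 5, for every internal node $i$ other than the root, $d_i(a_i)$ has conditional mean at least $1/(42\log m)$ when its parent is expanded. Thus, under $P$, the sum $S$ is at least $(N-2)/(42\log m)$ plus a martingale with $N-1$ bounded increments.

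Let $\mathcal{E}$ be the event $S\ge N/(84\log m)$. Chebyshev's inequality gives

$$P(\mathcal{E})=1-\mathcal{O}(\log^2m/N),\qquad\hat P(\mathcal{E})=\mathcal{O}(\log^2m/N).$$

Hence $\|P-z\hat P\|_1\ge P(\mathcal{E})-2\hat P(\mathcal{E})=1-\mathcal{O}(1/\log m)$, which is Eq. 4. ■

In case (i), the parser of Cohen et al. (2013) could run faster than with rank $m^2$ by a factor $m^{1/2-\epsilon}$, with negligible error on all sentences of polynomial length. Theorem 3 says that no efficient procedure can always tell such a grammar from one for which even a factor $\log^2m$ is unattainable.

## 6 Discussion

We close with a result on exact rank and with the limits of what has been proved.

### 6.1 Exact Rank over a Finite Field

Over $\mathbb{F}_2$, a different assumption gives a polynomial gap with no error at all. Let $A\in\mathbb{F}_2^{d^2\times d}$ and $y\in\mathbb{F}_2^d$ be uniform, and let the entries of $e$ be independent and equal to 1 with probability $d^{-0.99}$. The *low-noise learning parity with noise* (LPN) assumption states that every test has negligible advantage in distinguishing $(A,Ay+e)$ from uniform.

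Alekhnovich (2003) used an assumption of this type to show that a low-rank matrix plus a sparse matrix can look random. We fold such a matrix into a tensor and apply fast matrix multiplication.

**Theorem 4** *Under low-noise LPN, no randomized polynomial-time algorithm approximates the rank of a tensor in $\mathbb{F}_2^{m\times m\times m}$ within a factor $m^{0.15}$.*

**Proof:** Let $m=q^2$ and $d=\lceil m^{1.163}\rceil$. Let $A\in\mathbb{F}_2^{mq\times d}$ and $B\in\mathbb{F}_2^{d\times mq}$ be uniform, and let $E$ be a noise matrix of rate $d^{-0.99}$. Replacing one column at a time shows that $W=AB+E$ is indistinguishable from a uniform matrix.

Write the second index of a tensor as a pair in $[q]^2$, and set

$$T_{a,(b_1,b_2),c}=W_{(a,b_1),(b_2,c)}.$$

The product $AB$ contributes the trilinear form

$$\sum_{b_1,b_2\in[q]}\ \sum_{j\in[d]}\Big(\sum_aA_{(a,b_1),j}\,x_a\Big)\,y_{b_1,b_2}\,\Big(\sum_cB_{j,(b_2,c)}\,z_c\Big).$$

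This is a linear substitution into the tensor for multiplying a $q\times d$ matrix by a $d\times q$ matrix. Multiplication of $q\times q$ matrices has rank $\mathcal{O}(q^{2.372})$ over every field (Alman et al., 2025). So the form has rank $\mathcal{O}(d\,q^{1.372})=\mathcal{O}(m^{1.849})$.

With probability $1-o(1)$, the matrix $E$ has $\mathcal{O}(m^3d^{-0.99})=\mathcal{O}(m^{1.849})$ nonzero entries. Hence $T$ has rank $\mathcal{O}(m^{1.849})$.

At most $2^{3mr}$ tensors have rank at most $r$, so a uniform tensor has rank above $m^2/4$ with probability $1-o(1)$. An approximation within a factor $m^{0.15}$ would distinguish it from $T$. ■

### 6.2 Scope of the Results

We have not shown NP-hardness. Over the reals, our theorems allow an exponentially small error, so they do not cover an algorithm that works only on tensors of exactly low rank. The best exponent for algorithms that match the error of rank $r$ using rank $r^c$ also remains open. Corollary 1 and Song et al. (2019) place it between $4/3$ and $2$.

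The hard grammars are dense and synthetic, and the bounds are asymptotic. They are compatible with the good results that Cohen et al. (2013) report on treebanks, but they show that the existence of a good decomposition is not enough to explain those results. The theorems also leave untouched the option of training a grammar in factored form from the start (Yang et al., 2021).

## 7 Conclusion

Under either of two standard average-case conjectures, the decomposition step in tensor parsing has no efficient algorithm with a guarantee better than $m^{1/2-\epsilon}$ on the rank. This holds even when an almost exact low-rank grammar exists and the algorithm is allowed a large error. The result applies equally to least-squares decomposition of general real tensors.
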